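\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem*}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kk}{\Bbbk}
\newcommand{\Hk}{\mathcal{H}_{\kk}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Rs}{\mathscr{R}}
\newcommand{\vc}[1]{\mathrm{#1}}
\newcommand{\Lu}[1]{\mathrm{L}^{\mathrm{u}}_{#1}}
\newcommand{\amin}{a_{\min}}
\newcommand{\rd}{\rho_{\mathrm{d}}}
\newcommand{\tr}{\mathsf{T}}

\title{\LARGE A Short Proof for Regularized Identification\\
with Internal Positivity Side-Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

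\begin{abstract}
In this paper, we give a short and self-contained proof of the main
theorem of Khosravi and Smith on kernel-based identification of
internally positive systems. Their estimate is defined by a problem in a
Hilbert space with infinitely many inequalities and a rank constraint.
Suppose that the input starts at a finite time and excites the
prescribed dominant pole, that the kernel decays exponentially faster
than the dominant mode, and that its sections have finite Hankel rank.
The theorem states that a convex quadratic program of explicitly bounded
size then solves the problem, and that the estimate is internally
positive. We first solve the finite program and show that its minimizer
survives all remaining constraints. We then read off a positive
realization from a polytope generated by shifts of the normalized
residual. The proof requires no infinite-dimensional existence theorem
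and no result from realization theory.
\end{abstract}

\section{Introduction}

Concentrations, populations and stored energies cannot be negative, and
a model of their dynamics should respect this fact. For a linear system,
the requirement has two forms \cite{FR}. External positivity constrains
the input-output map and amounts to a non-negative impulse response.
Internal positivity also asks for a state-space description in which the
state stays non-negative, and it is strictly stronger \cite{BF}.

The gap between the two notions is the subject of positive realization
theory. Ohta, Maeda and Kodama \cite{OMK} characterized realizability by
invariant polyhedral cones. Anderson, Deistler, Farina and Benvenuti
\cite{ADFB} constructed such a cone for a non-negative impulse response
whose rational transfer function has a unique dominant pole. A
construction of lower order, based on partial fractions, is given in
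\cite{CJM}, and the parallel theory for rational series goes back to
Soittola \cite{Soi,BR}.

On the identification side, external positivity is imposed in
\cite{GUM}. Khosravi and Smith \cite{KS19,KS} imposed internal
positivity within the kernel-based framework of \cite{PD}. They write
the impulse response as a dominant exponential plus a residual in a
reproducing kernel Hilbert space (RKHS). They then minimize a
regularized loss subject to non-negativity at all times and finiteness
of the Hankel rank. Their main theorem reduces this problem to a finite
convex quadratic program. It assumes an input that starts at a finite
time and excites the dominant pole, and a sufficiently fast decaying
kernel whose sections have finite Hankel rank. The reduction is
\cite[Theorem~18]{KS}, and its complete form includes Theorems 9--12 and
16 and Corollaries 13 and 14 of that paper.

The present paper proves this complete form, under the same assumptions
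and with the same bound on the size of the program
(Theorems~\ref{thm:qp} and~\ref{thm:main}). Two changes make the proof
simpler.

First, we reverse the order of the argument. In \cite{KS}, minimizers
are obtained by convex analysis in an infinite-dimensional space,
matched through four comparisons of extended-valued costs, and
parametrized by a representer theorem. Here, the only existence question
concerns a positive definite quadratic function on a finite-dimensional
polyhedron. The other problems are settled together, because a unique
minimizer remains the unique minimizer on any subset that contains it.

Second, we do not pass through transfer functions. In \cite{KS},
internal positivity follows from Kronecker's theorem, a localization of
the poles, and the dominant-pole realization theorem, which is quoted
from \cite{FR}. We replace all three by one short construction that uses
a single orbit of the shift (Theorem~\ref{thm:real}).

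Several ingredients are borrowed. The formulation, the truncation of the
constraints, the tail estimate and the use of finite Hankel rank kernels
are due to \cite{KS}. The orthogonal splitting in Theorem~\ref{thm:qp}
is the standard argument behind representer theorems \cite{KW,SHS}. The
conclusion of Theorem~\ref{thm:real} is known, and our proof is a
reduced form of the invariant cone method of \cite{OMK,ADFB}; see
Remark~\ref{rem:credit}.

\section{Notations}

We write $\Z_+$ for the non-negative integers. Sequences
$\vc{h}=(h_t)_{t\in\Z_+}$ are real, $\ell^1$ is the space of absolutely
summable sequences, and $\|\vc{h}\|_\infty=\sup_t|h_t|$. Inequalities
between sequences, vectors or matrices are entrywise. A square matrix is
\emph{stochastic} if it is non-negative and each row sums to one. The
convex hull is denoted by $\mathrm{conv}$.

The shift $\sigma$ is given by $(\sigma\vc{h})_t=h_{t+1}$, so that
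$\sigma^j\vc{h}$ is the $j$th column of
$\mathrm{Hankel}(\vc{h})=[h_{t+j}]_{t,j\in\Z_+}$. We say that $\vc{h}$
has \emph{finite Hankel rank} if these columns span a finite-dimensional
space. For $\vc{h}\in\ell^1$, this is the same as finite rank of the
Hankel operator on bounded sequences, since finite-dimensional subspaces
are closed. By linearity of $\sigma$, the sequences of finite Hankel
rank form a linear space.

\section{Identification with Internal Positivity Side-Information}

A causal system with unknown impulse response in $\ell^1$ is driven by a
bounded input $\vc{u}=(u_t)_{t\in\Z}$. Noisy outputs $y_{t_i}$ are
recorded at times $t_0,\ldots,t_{n-1}$. A candidate impulse response
$\vc{g}\in\ell^1$ predicts the output
\begin{equation}
\Lu{t}(\vc{g})=\sum_{s=0}^{\infty}g_su_{t-s}.
\end{equation}

\begin{definition}[\cite{FR}]
The impulse response $\vc{g}$ is \emph{internally positive} if it has a
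finite-dimensional realization
\begin{equation}
\vc{x}_{t+1}=\vc{A}\vc{x}_t+\vc{b}u_t,\qquad y_t=\vc{c}\vc{x}_t+du_t,
\end{equation}
in which non-negative initial states and inputs produce non-negative
states and outputs.
\end{definition}

To verify this property, it is enough to find
$\vc{A},\vc{b},\vc{c},d\ge0$ with $g_0=d$ and
$g_t=\vc{c}\vc{A}^{t-1}\vc{b}$ for $t\ge1$.

\begin{problem*}[\cite{KS}]
Compute an internally positive estimate of the impulse response from the
recorded data.
\end{problem*}

\section{Mathematical Formulation and Positive Realization}

Fix $\rho\in(0,1)$ and put $\vc{f}_\rho=(\rho^t)_{t\in\Z_+}$. The
estimate is sought in the form $a\vc{f}_\rho+\vc{h}$, a choice justified
by the next theorem.

\begin{theorem}\label{thm:real}
Let $a>0$, and let $\vc{h}$ have finite Hankel rank and satisfy
$\rho^{-t}h_t\to0$. If $\vc{g}=a\vc{f}_\rho+\vc{h}$ is non-negative,
then it is internally positive.
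\end{theorem}

\begin{proof}
Write $g_t=a\rho^t(1+v_t)$. Then $v_t\ge-1$ and
$\|\sigma^j\vc{v}\|_\infty\to0$ as $j\to\infty$. The Hankel matrix of
$\vc{v}$ is that of $\vc{h}$ with its rows and columns rescaled, so
$\mathcal{W}=\mathrm{span}\{\sigma^j\vc{v}\mid j\in\Z_+\}$ is
finite-dimensional. Choose $\varepsilon\in(0,1]$ with
$\varepsilon\|\vc{v}\|_\infty\le1$, and define
\begin{equation}\label{eq:poly}
\mathcal{Q}_N=\mathrm{conv}\big\{\sigma^j\vc{v},\
-\varepsilon\sigma^j\vc{v}\ \big|\ 0\le j<N\big\}.
\end{equation}
All entries of the $2N$ generators are at least $-1$.

Take $r\ge1$ such that $\vc{v},\ldots,\sigma^{r-1}\vc{v}$ span
$\mathcal{W}$. The convex set $\mathcal{Q}_r$ contains
$\pm\varepsilon\sigma^j\vc{v}$ for $j<r$, so it is a neighborhood of
zero in $\mathcal{W}$. Hence, for some $N\ge r$, both $\sigma^N\vc{v}$
and $-\varepsilon\sigma^N\vc{v}$ lie in
$\mathcal{Q}_r\subseteq\mathcal{Q}_N$. It follows that $\sigma$ maps
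every generator of $\mathcal{Q}_N$ into $\mathcal{Q}_N$.

List the generators as $\vc{w}^1=\vc{v},\vc{w}^2,\ldots,\vc{w}^{2N}$. We
have shown that $\sigma\vc{w}^i=\sum_jP_{ij}\vc{w}^j$ for a stochastic
matrix $\vc{P}$. Since its rows sum to one, the non-negative vectors
$\xi_t=[1+w^i_t]_{i=1}^{2N}$ satisfy $\xi_{t+1}=\vc{P}\xi_t$. Set
\begin{equation}
\vc{A}=\rho\vc{P},\quad \vc{b}=a\rho\,\xi_1,\quad
\vc{c}=[1,0,\ldots,0],\quad d=g_0.
\end{equation}
These are non-negative, and
$\vc{c}\vc{A}^{t-1}\vc{b}=a\rho^t\vc{c}\,\xi_t=g_t$ for $t\ge1$.
\end{proof}

\begin{remark}\label{rem:credit}
The idea of following a contracting motion until it enters a polyhedral
neighborhood comes from \cite{ADFB}. There, a small cube is propagated
in the coordinates of a particular minimal realization; see also
\cite[Remark~2.3]{CJM}. In \eqref{eq:poly}, the orbit of $\vc{v}$ and
its scaled reflection supply the neighborhood themselves, so neither
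coordinates nor poles are needed. Working with shift-invariant sets of
sequences is customary for rational series \cite{BR}, and hulls of
finite orbits are a familiar source of invariant polytopes \cite{GP}. We
make no claim that the order $2N$ is minimal. Determining the minimal
order is computationally hard in general \cite{Liu}.
\end{remark}

Let $\kk:\Z_+\times\Z_+\to\R$ be a symmetric positive semidefinite
kernel, and let $\Hk$ be its RKHS \cite{Aro}. Thus $\Hk$ is a Hilbert
space of sequences that contains the sections $\kk_t=\kk(t,\cdot)$, and
$h_t=\langle\vc{h},\kk_t\rangle$ for all $\vc{h}\in\Hk$. As in
\cite{KS}, the kernel is stable, meaning that $\Hk\subseteq\ell^1$.
Given $\lambda>0$ and $\amin>0$, define
\begin{equation}
\J(a,\vc{h})=\sum_{i=0}^{n-1}
\big(y_{t_i}-\Lu{t_i}(a\vc{f}_\rho+\vc{h})\big)^2
+\lambda\|\vc{h}\|_{\Hk}^2.
\end{equation}
The estimation problem of \cite{KS} is
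\begin{equation}\label{eq:main}
\begin{array}{cl}
\displaystyle\min_{a\in\R,\ \vc{h}\in\Hk}&\J(a,\vc{h})\\[1ex]
\text{s.t.}&a\ge\amin,\\
&a\rho^t+h_t\ge0,\quad\forall t\in\Z_+,\\
&\mathrm{rank}(\mathrm{Hankel}(\vc{h}))<\infty.
\end{array}
\end{equation}

\begin{assumption}\label{ass:decay}
For some $C\ge0$ and $\rd\in(0,\rho)$, the bound
$\kk(t,t)\le C\rd^{2t}$ holds for all $t\in\Z_+$.
\end{assumption}

Under this assumption, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|h_t|\le\kk(t,t)^{1/2}\|\vc{h}\|_{\Hk}\le C^{1/2}\rd^t\|\vc{h}\|_{\Hk}.
\end{equation}
Thus $\rho^{-t}h_t\to0$ for every $\vc{h}\in\Hk$, and
Theorem~\ref{thm:real} yields the following.

\begin{corollary}\label{cor:pos}
Under Assumption~\ref{ass:decay}, the impulse response
$a\vc{f}_\rho+\vc{h}$ is internally positive for every feasible pair
$(a,\vc{h})$ of \eqref{eq:main}.
\end{corollary}

\section{Towards a Finite Quadratic Program}

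We now drop the rank constraint and keep only the inequalities up to
time $m$. For $m\in\Z_+$, let
\begin{equation*}
\Rs_m=\big\{(a,\vc{h})\ \big|\ a\ge\amin,\
a\rho^t+h_t\ge0\ \text{for}\ 0\le t\le m\big\},
\end{equation*}
a subset of $\R\times\Hk$, and let $\Rs_\infty=\bigcap_m\Rs_m$. These
sets decrease with $m$, and each contains $(a,0)$ for all $a\ge\amin$.
Two assumptions are made on the input.

\begin{assumption}\label{ass:exc}
At least one of the numbers $\Lu{t_i}(\vc{f}_\rho)$, $0\le i<n$, is
non-zero.
\end{assumption}

\begin{assumption}\label{ass:rest}
The input vanishes before some time $\underline{t}\le0$.
\end{assumption}

For $0\le i<n$ and $0\le s\le m$, define
\begin{equation}\label{eq:phi}
\varphi_i=\sum_{j=0}^{t_i-\underline{t}}u_{t_i-j}\kk_j,
\qquad\varphi_{n+s}=\kk_s.
\end{equation}
By Assumption~\ref{ass:rest}, every $\vc{h}\in\Hk$ satisfies
\begin{equation}\label{eq:rep}
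\langle\vc{h},\varphi_i\rangle=\Lu{t_i}(\vc{h}),\qquad
\langle\vc{h},\varphi_{n+s}\rangle=h_s.
\end{equation}
Partition the Gram matrix of these vectors as
\begin{equation}
\Gamma=\big[\langle\varphi_i,\varphi_j\rangle\big]_{i,j=0}^{n+m}
=\begin{bmatrix}\vc{O}&\vc{M}\\ \vc{M}^\tr&\vc{K}\end{bmatrix},
\qquad\vc{O}\in\R^{n\times n}.
\end{equation}
Put $\vc{y}=[y_{t_i}]_{i=0}^{n-1}$,
$\vc{p}=[\Lu{t_i}(\vc{f}_\rho)]_{i=0}^{n-1}$ and
$\vc{q}=[\rho^s]_{s=0}^m$. The convex quadratic program of \cite{KS} is
\begin{equation}\label{eq:qp}
\begin{array}{cl}
\displaystyle\min_{a,\,\vc{x}}&
\big\|\vc{y}-a\vc{p}-[\,\vc{O}\ \ \vc{M}\,]\vc{x}\big\|^2
+\lambda\,\vc{x}^\tr\Gamma\vc{x}\\[1ex]
\text{s.t.}&a\vc{q}+[\,\vc{M}^\tr\ \ \vc{K}\,]\vc{x}\ge0,
\qquad a\ge\amin,
\end{array}
\end{equation}
where $a\in\R$ and $\vc{x}=[x_j]_{j=0}^{n+m}\in\R^{n+m+1}$.

\begin{theorem}\label{thm:qp}
Let Assumptions~\ref{ass:exc} and~\ref{ass:rest} hold, and let
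$m\in\Z_+$. Then $\J$ has a unique minimizer $(a^{(m)},\vc{h}^{(m)})$ on
$\Rs_m$. Program \eqref{eq:qp} has a solution, and $(a,\vc{x})$ solves
it if and only if
\begin{equation}\label{eq:sol}
a^{(m)}=a,\qquad\vc{h}^{(m)}=\sum_{j=0}^{n+m}x_j\varphi_j.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathcal{V}=\mathrm{span}\{\varphi_0,\ldots,\varphi_{n+m}\}$, and
let $\bar{\vc{h}}$ be the orthogonal projection of $\vc{h}\in\Hk$ onto
$\mathcal{V}$. By \eqref{eq:rep}, replacing $\vc{h}$ with $\bar{\vc{h}}$
changes neither the predicted outputs nor the entries $h_0,\ldots,h_m$.
Hence it preserves membership in $\Rs_m$, and
\begin{equation}
\J(a,\vc{h})=\J(a,\bar{\vc{h}})
+\lambda\|\vc{h}-\bar{\vc{h}}\|_{\Hk}^2.
\end{equation}
The minimizers on $\Rs_m$ are therefore exactly the minimizers on the
non-empty closed polyhedron $\Rs_m\cap(\R\times\mathcal{V})$.

The quadratic part of $\J$ is
$\sum_i\Lu{t_i}(a\vc{f}_\rho+\vc{h})^2+\lambda\|\vc{h}\|_{\Hk}^2$. If it
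vanishes, then $\vc{h}=0$, and then $a=0$ by Assumption~\ref{ass:exc}.
So, on the finite-dimensional space $\R\times\mathcal{V}$, the function
$\J$ is strictly convex and has compact sublevel sets. It has exactly
one minimizer on the polyhedron. Finally,
$\vc{x}\mapsto\sum_jx_j\varphi_j$ maps onto $\mathcal{V}$, and by
\eqref{eq:rep} this substitution turns the cost and the constraints into
those of \eqref{eq:qp}.
\end{proof}

The vector $\vc{x}$ is not unique when $\Gamma$ is singular, but all
solutions give the same estimate
$\vc{g}^{(m)}=a^{(m)}\vc{f}_\rho+\vc{h}^{(m)}$. It remains to restore
the omitted constraints.

\begin{definition}[\cite{KS}]
The kernel $\kk$ has \emph{finite Hankel rank} if each section $\kk_s$
has finite Hankel rank.
\end{definition}

Put $C_0=\min_{a\ge\amin}\J(a,0)$ and, under
Assumption~\ref{ass:decay},
\begin{equation}\label{eq:m0}
m_0=\min\big\{m\in\Z_+\ \big|\
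C_0C\,(\rd/\rho)^{2m}\le\lambda\amin^2\big\}.
\end{equation}
Taking logarithms when $C_0C>0$ shows that this is the integer $m_0$ of
\cite{KS}. We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:decay}--\ref{ass:rest} hold. There are an
integer $m^*$ with $0\le m^*\le m_0$ and a pair $(a^*,\vc{h}^*)$ with
the following properties.
\begin{itemize}
\item[i)] The pair $(a^*,\vc{h}^*)$ is the unique minimizer of $\J$ on
$\Rs_\infty$ and on every $\Rs_m$ with $m\ge m^*$. For these $m$, every
solution of \eqref{eq:qp} yields $(a^*,\vc{h}^*)$ through
\eqref{eq:sol}.
\item[ii)] If $m<m^*$, then $g^{(m)}_t<0$ for some $t<m_0$. In
particular, $(a^{(m)},\vc{h}^{(m)})\ne(a^*,\vc{h}^*)$.
\item[iii)] If $\kk$ has finite Hankel rank, then so does every
$\vc{h}^{(m)}$, the pair $(a^*,\vc{h}^*)$ is the unique solution of
\eqref{eq:main}, and $a^*\vc{f}_\rho+\vc{h}^*$ is internally positive.
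\end{itemize}
\end{theorem}

\begin{proof}
Comparison with the feasible pairs $(a,0)$ gives
$\lambda\|\vc{h}^{(m)}\|_{\Hk}^2\le C_0$ for every $m$. By \eqref{eq:cs}
and \eqref{eq:m0},
\begin{equation}\label{eq:tail}
g^{(m)}_t\ge\amin\rho^t-(C_0C/\lambda)^{1/2}\rd^t\ge0,
\qquad\forall t\ge m_0.
\end{equation}
In particular, $\vc{g}^{(m_0)}\ge0$. Let $m^*$ be the least $m$ with
$\vc{g}^{(m)}\ge0$, and define
$(a^*,\vc{h}^*)=(a^{(m^*)},\vc{h}^{(m^*)})$. Then $m^*\le m_0$, and
ii) follows from \eqref{eq:tail}.

The pair $(a^*,\vc{h}^*)$ is the unique minimizer on $\Rs_{m^*}$, and
hence on every subset of $\Rs_{m^*}$ that contains it. The sets
$\Rs_\infty$ and $\Rs_m$, $m\ge m^*$, are such subsets, which proves i).

By \eqref{eq:phi} and \eqref{eq:sol}, each $\vc{h}^{(m)}$ is a finite
linear combination of sections of $\kk$. Under the hypothesis of iii),
it therefore has finite Hankel rank. Thus the feasible set of
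\eqref{eq:main} is one more such subset, and Corollary~\ref{cor:pos}
completes the proof.
\end{proof}

\begin{remark}
The hypothesis of iii) holds for the usual kernels, as noted in
\cite[Theorem~17]{KS}. For $t\ge s$, the tuned/correlated,
diagonal/correlated and stable spline kernels take the respective values
\begin{equation*}
\beta^t,\qquad\beta^s(\gamma\beta^{1/2})^{t-s},\qquad
\tfrac12\beta^{s+2t}-\tfrac16\beta^{3t},
\end{equation*}
where $\beta\in[0,1)$ and $\gamma\in[-1,1]$. In each case, the shifts
$\sigma^j\kk_s$ with $j\ge s$ lie in the span of at most two geometric
sequences.
\end{remark}

\section{Extensions to Weaker Decay}

The proof of the main theorem is complete. Two intermediate results of
\cite{KS}, namely Theorem~10 and parts ii) and iii) of Theorem~12, are
stated there without Assumption~\ref{ass:decay}. We did not need them,
but the first part of the next theorem recovers them. The second part
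weakens Assumption~\ref{ass:decay} in the main theorem.

\begin{theorem}\label{thm:ext}
Let Assumptions~\ref{ass:exc} and~\ref{ass:rest} hold.
\begin{itemize}
\item[i)] The function $\J$ has a unique minimizer on $\Rs_\infty$. It
equals $(a^{(m)},\vc{h}^{(m)})$ if and only if $\vc{g}^{(m)}\ge0$, and
in that case it equals $(a^{(m')},\vc{h}^{(m')})$ for all $m'\ge m$.
\item[ii)] If $\rho^{-2t}\kk(t,t)\to0$, then the conclusions of
Corollary~\ref{cor:pos} and Theorem~\ref{thm:main} hold with any
$m_0\in\Z_+$ such that $C_0\,\kk(t,t)\le\lambda\amin^2\rho^{2t}$ for all
$t\ge m_0$.
\end{itemize}
\end{theorem}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{Conclusion}

We have reproved, under its original assumptions and with its original
bound, the theorem of Khosravi and Smith that reduces identification
with internal positivity side-information to a convex quadratic program.
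The minimizer is found in finite dimension, a tail estimate shows that
it satisfies the omitted inequalities, and a shift-invariant polytope
gives its positive realization. The variants in \cite[Section~VII]{KS},
which prescribe other dominant pole structures, are separate results and
have not been considered here.

\appendix[Proof of Theorem~\ref{thm:ext}]

Part i) Consider the bounded linear map
$\vc{T}:\R\times\Hk\to\R^n\times\Hk$ given by
\begin{equation*}
\vc{T}(a,\vc{h})=\Big(a\vc{p}+[\Lu{t_i}(\vc{h})]_{i=0}^{n-1},\
\lambda^{1/2}\vc{h}\Big).
\end{equation*}
It has a bounded left inverse: the second component determines $\vc{h}$,
and the first then determines $a$, since $\vc{p}\ne0$. The set
$\Rs_\infty$ is a non-empty intersection of closed half-spaces, so
$\vc{T}(\Rs_\infty)$ is non-empty, closed and convex. Such a subset of a
Hilbert space has exactly one point nearest to any given point. As
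$\J(a,\vc{h})=\|\vc{T}(a,\vc{h})-(\vc{y},0)\|^2$, existence and
uniqueness follow.

If $\vc{g}^{(m)}\ge0$, then $\Rs_\infty$ and $\Rs_{m'}$, $m'\ge m$, are
subsets of $\Rs_m$ that contain $(a^{(m)},\vc{h}^{(m)})$. This pair is
then the unique minimizer on each of them. Otherwise, it does not belong
to $\Rs_\infty$.

Part ii) The first inequality in \eqref{eq:cs} still gives
$\rho^{-t}h_t\to0$ for all $\vc{h}\in\Hk$. For $t\ge m_0$, it also gives
\begin{equation*}
g^{(m)}_t\ge\amin\rho^t-\big(C_0\,\kk(t,t)/\lambda\big)^{1/2}\ge0,
\end{equation*}
which replaces \eqref{eq:tail}. Assumption~\ref{ass:decay} was used
nowhere else. \qed

\end{document}
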